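# A Short Proof of Forward Persistence for the Ray–Nakahira–Kar Safety Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ray, Nakahira and Kar that their safety algorithm makes a superlevel set of a $C^1$ barrier function forward invariant and reaches it in finite time. We work in their model: the system is control-affine, the input matrix has full row rank, and the input is right continuous, with left limits and finitely many jumps in bounded time. Like the original, the theorem concerns the trajectories along which the algorithm can be executed, and does not assert their existence. The proof rests on one observation. The correction applied by the algorithm is a jump of the input, so it is zero except at isolated times, and the algorithm accepts a zero correction only if the barrier is already rising at the prescribed rate. One integration then gives invariance, convergence and the recovery time.

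## I. Introduction

Ray, Nakahira and Kar [1] propose an algorithm for keeping a control-affine system safe when its drift is unknown and its input matrix is only partly known. Whenever a barrier function $\phi$ is at or below a threshold $\theta$, the algorithm adds a correction to the previous input. Their main result [1, Theorem III.2] says that closed-loop trajectories never leave $\{\phi\ge\theta\}$, and enter it in finite time if they start outside.

The original proof has an analytic part and an algebraic part. The analytic part establishes a one-sided version of Nagumo's theorem, two one-sided chain rules and a mean value statement [1, Lemmas VII.1–VII.4]. The algebraic part computes the effect of the corrected input on the barrier. It expands the true input matrix in singular vectors and bounds an error term in each direction [1, Lemma VII.7]. Two further lemmas identify the left derivative of the state and show that the input is finite. Invariance and convergence are then derived separately.

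This raises two questions.

1. Is it necessary to compute the effect of the correction?
2. Is an invariance theorem for one-sided derivatives necessary?

In the model of [1], where the input is piecewise continuous and the previous input means its left limit, both answers are no. The resulting proof has three merits.

1. *No estimate for the correction.* We look only at times when the correction is zero. A sign check on one scalar constraint then replaces the algebraic part (Lemma VI.1). The bounds on the true singular values are never used.
2. *Ordinary calculus.* The state is differentiable at those times, so the usual chain rule and the fundamental theorem of calculus replace the analytic part.
3. *One inequality for all conclusions.* Along every closed-loop trajectory, a single bound gives invariance, convergence and the recovery time of [1] (Theorem III.1). It covers initial states with $\phi(x_0)=\theta$, which the original theorem allows but [1, Lemma VII.1] excludes.

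**Related Work.** The model, algorithm and theorem are due to [1], which contains the only earlier proof we know. Updating the previous input from a measured state derivative is also the principle of incremental dynamic inversion [2] and incremental barrier functions [3].

Invariance criteria go back to Nagumo [4]. Short proofs that examine the last time spent in the safe set are standard; see, for example, Liu [5, Proposition 7]. It is also well known that a barrier inequality is needed only at almost every time; see Glotfelter, Cortés and Egerstedt [6] and, recently, Mesbah and Verginis [7, Theorem 1]. Our integration step is an instance of these arguments, and we claim no novelty for it. Inserting them into [1] would shorten the analytic part and leave the algebraic part in place. Our contribution is Lemma VI.1, which makes the algebraic part unnecessary as well.

**Organization of the paper.** Section II recalls the model. Section III states the algorithm and the theorem, Section IV gives two examples, and Section V concludes. The entire proof is in Appendix VI. Appendix VII, on which nothing else depends, explains what the singular value bounds are for.

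**Notation.** We write $\dot x_t^-$ and $\dot x_t^+$ for left and right time derivatives, and $u_{t^-}$ for the left limit of $u$ at $t$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## II. Model and Problem Statement

This section restates the setting of [1, Section II].

**System model.** The state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R^p$ obey $\dot x_t^+=f(x_t)+g(x_t)u_t$, where $f$ and $g$ are Lipschitz and $f$ is unknown. The input is right continuous with left limits, and each bounded time interval contains finitely many of its jumps. The state is the usual solution

$$
x_t=x_0+\int_0^t\big(f(x_s)+g(x_s)u_s\big)\,ds. \tag{1}
$$

Thus $x$ is continuous and piecewise $C^1$, with corners only at jumps of $u$. The controller has the following information about $g$.

1. *Assumption 1.* There is a singular value decomposition $g(x_t)=U_t\Sigma_tV_t^\top$ whose orthogonal factors $U_t\in\mathbb R^{d\times d}$ and $V_t\in\mathbb R^{p\times p}$ are known.
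2. *Assumption 2.* The matrix $g(x_t)$ has rank $d$, and there are known positive numbers $m_i,M_i,\hat\lambda_{i,t}$ such that its singular values satisfy

$$
m_i\hat\lambda_{i,t}\le\lambda_{i,t}\le M_i\hat\lambda_{i,t},\qquad i=1,\dots,d. \tag{2}
$$

**Safety specifications.** Let $\phi:\mathbb R^d\to\mathbb R$ be continuously differentiable. The safe set is $\mathcal S=\{\phi\ge0\}$, and for $\theta>0$ we put $\mathcal S_\theta=\{\phi\ge\theta\}$.

**Definition II.1.** A set is *forward invariant* if trajectories that start in it stay in it. It is *forward convergent* if each trajectory that starts outside it lies in it from some finite time on. It is *forward persistent* if it has both properties.

**Problem statement.** A nominal controller proposes inputs $u_{nom}$, which may be random, depend on the history, and be unsafe. The task is to prove that $\mathcal S_\theta$ is forward persistent when these proposals pass through the algorithm below.

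## III. Safe Control Algorithm

Fix a threshold $\theta>0$ and a recovery rate $\eta>0$. Let $U_{i,t}$ be the $i$th column of $U_t$. Let $\hat\Sigma_t^+$ be the $p\times d$ matrix with diagonal entries $1/\hat\lambda_{1,t},\dots,1/\hat\lambda_{d,t}$ and zeros elsewhere. Define

$$
\hat g^+(x_t)=V_t\hat\Sigma_t^+U_t^\top, \tag{3}
$$

$$
\alpha_t=\frac{\langle\nabla\phi(x_t),\dot x_t^-\rangle-\eta}{\|\nabla\phi(x_t)\|^2},
\qquad
\beta_{i,t}=\langle\nabla\phi(x_t),U_{i,t}\rangle. \tag{4}
$$

**Algorithm 1** (Ray, Nakahira and Kar [1]). At each time $t>0$, play $u_t=u_{nom}$ if $\phi(x_t)>\theta$. Otherwise choose any $\Gamma_t\in\mathbb R^{d\times d}$ such that the numbers $z_{i,t}=\langle U_{i,t},\Gamma_t\dot x_t^-\rangle$ satisfy, for every $i$,

$$
\begin{aligned}
z_{i,t}&<\alpha_t\beta_{i,t}/M_i &&\text{if } \alpha_t\ge0,\ \beta_{i,t}\ge0,\\
z_{i,t}&<\alpha_t\beta_{i,t}/m_i &&\text{if } \alpha_t<0,\ \beta_{i,t}\ge0,\\
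z_{i,t}&>\alpha_t\beta_{i,t}/m_i &&\text{if } \alpha_t\le0,\ \beta_{i,t}<0,\\
z_{i,t}&>\alpha_t\beta_{i,t}/M_i &&\text{if } \alpha_t>0,\ \beta_{i,t}<0,
\end{aligned} \tag{5}
$$

and play

$$
u_t=u_{t^-}-\hat g^+(x_t)\,\Gamma_t\dot x_t^-. \tag{6}
$$

In [1] the first term on the right of (6) is called $u_{last}$. Its identification with $u_{t^-}$, and the integral form (1), are both taken from the proof of Lemma VII.5 there.

A *closed-loop trajectory* is a pair $(x,u)$ on an interval $[0,T)$, with $0<T\le\infty$, that obeys the system model and follows Algorithm 1 at every $t\in(0,T)$. In particular, whenever the algorithm computes a correction, $\nabla\phi(x_t)\ne0$ and the chosen $\Gamma_t$ satisfies (5). The proof in [1] takes such a trajectory as given, with $T=\infty$.

**Theorem III.1** (Forward persistence [1, Theorem III.2]). *Consider the model of Section II under Assumptions 1 and 2, with $\phi$ continuously differentiable and $\theta,\eta>0$. For any nominal controller, every closed-loop trajectory of Algorithm 1 satisfies*

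$$
\phi(x_t)\ \ge\ \min\{\theta,\ \phi(x_0)+\eta t\},\qquad 0\le t<T. \tag{7}
$$

*Consequently:*

1. *If $x_0\in\mathcal S_\theta$, then $x_t\in\mathcal S_\theta$ for all $t\in[0,T)$.*
2. *If $x_0\notin\mathcal S_\theta$, then $x_t\in\mathcal S_\theta$ whenever $(\theta-\phi(x_0))/\eta\le t<T$.*

*In particular, $\mathcal S_\theta$ is forward persistent for closed-loop trajectories on $[0,\infty)$.*

The proof is in Appendix VI. In [1] it is also assumed that $\mathcal S_\theta$ is bounded and that $\nabla\phi\ne0$ outside $\mathcal S$. We do not need boundedness, and we need a nonzero gradient only where the algorithm itself divides by its norm. Theorem III.1 therefore contains the original statement.

## IV. Examples

We give two examples to show what the theorem does and does not say. In both, $d=p=1$, the system is $\dot x^+=u$, and $U_t=V_t=\hat\lambda_{1,t}=m_1=M_1=1$. We take $\phi(x)=1-x^2$, $\theta=3/4$ and $\eta=1/2$, so that $\mathcal S_\theta=[-1/2,1/2]$.

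**Recovery and repeated intervention.** Let $x_0=1$. The nominal controller proposes $-1$ at time $0$, and also whenever $x_t>0$ and $\dot x_t^-<0$. Otherwise it proposes $+1$. On its own, it drives the state to $0$ and then to $+\infty$.

With Algorithm 1 we can take $x_t=1-t$ on $[0,1]$. Indeed, for $0<t\le1/2$ we have $\alpha_t>0>\beta_{1,t}$, so (5) permits $\Gamma_t=0$. At $t=1$ the nominal input becomes $+1$, and the state reaches $1/2$ at $t=3/2$. There $\beta_{1,t}=-1$ and $\alpha_t=-3/2$, so (5) reads $\Gamma_t>3/2$. Choosing $\Gamma_t=2$ gives $u_t=-1$. The state is back at $0$ at $t=2$, and the motion repeats with period $1$. This is a closed-loop trajectory on $[0,\infty)$ with infinitely many nonzero corrections.

**Existence is a separate matter.** Now let $x_0=0$ and $u_{nom}\equiv1$. The state reaches $1/2$ at $t=1/2$, where the same computation forces $u_{1/2}<-1/2$. Just afterwards $\phi(x_t)>\theta$, so the algorithm plays $u_t=1$, contradicting right continuity. Hence there is no closed-loop trajectory with $T>1/2$.

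The system and barrier here meet the hypotheses of [1, Theorem III.2]. Global existence therefore cannot be part of the conclusion, either there or in Theorem III.1. Kim [8] discusses related feasibility assumptions in barrier-function guarantees.

## V. Conclusion and Future Work

In the model of [1], forward persistence along closed-loop trajectories follows from a sign check and one integration. The argument relies on the previous input being an exact left limit. Like the original theorem, it makes no claim about an implementation with a positive sampling period. A natural next step is to analyze the algorithm under a solution concept that allows chattering, such as the sample-and-hold solutions surveyed in [9].

## APPENDIX

## VI. Proof of Theorem III.1

Fix a closed-loop trajectory and put $h(t)=\phi(x_t)$. By (1), $h$ is continuous and piecewise $C^1$. At every $t>0$ where $u$ does not jump, $x$ is differentiable and $\dot h(t)=\langle\nabla\phi(x_t),\dot x_t^-\rangle$.

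**Lemma VI.1.** *If $u$ does not jump at $t\in(0,T)$ and $h(t)\le\theta$, then $\dot h(t)\ge\eta$.*

*Proof (Lemma VI.1).* Since $u_t=u_{t^-}$, equation (6) gives $\hat g^+(x_t)\Gamma_t\dot x_t^-=0$. Each of the three factors in (3) is injective, so $\Gamma_t\dot x_t^-=0$. In particular $z_{1,t}=0$.

Suppose $\alpha_t<0$. If $\beta_{1,t}\ge0$, the second line of (5) gives $\alpha_t\beta_{1,t}>0$. If $\beta_{1,t}<0$, the third line gives $\alpha_t\beta_{1,t}<0$. Both are impossible. Hence $\alpha_t\ge0$, which by (4) says that $\dot h(t)\ge\eta$. ∎

*Proof (Theorem III.1).* Inequality (7) is clear if $h(t)\ge\theta$, so suppose $h(t)<\theta$. Let $[s,t]\subseteq[0,t]$ be the longest interval ending at $t$ on which $h\le\theta$. Lemma VI.1 applies at all but finitely many of its points, so

$$
h(t)=h(s)+\int_s^t\dot h(r)\,dr\ \ge\ h(s)+\eta(t-s).
$$

In particular $h(s)<\theta$. If $s$ were positive, continuity would let us extend the interval to the left. Thus $s=0$ and $h(t)\ge h(0)+\eta t$, which proves (7). In the situations of statements 1 and 2, the minimum in (7) equals $\theta$, so both follow. ∎

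## VII. Role of the Singular Value Bounds

It may seem surprising that the proof does not use (2). By Lemma VI.1, a trajectory in $\{\phi\le\theta\}$ can continue without a jump only while the barrier rises at rate at least $\eta$. The bounds (2) ensure that a single jump restores this rate. If they are wrong, the jump may be too small, and then the trajectory may have no continuation within the model.

For completeness, here is a condensed form of the computation in [1, Lemma VII.7] that shows this. It is not needed for Theorem III.1. Fix $t\in(0,T)$ with $h(t)\le\theta$, drop the time index, and put $\rho_i=\lambda_i/\hat\lambda_i\in[m_i,M_i]$. Multiplying (5) by $\beta_i$ gives $\beta_iz_i\le\alpha\beta_i^2/M_i$ if $\alpha\ge0$, and $\beta_iz_i\le\alpha\beta_i^2/m_i$ if $\alpha<0$. In both cases $\rho_i\beta_iz_i\le\alpha\beta_i^2$. By (1), (3) and (6), we have $\dot x^+=\dot x^--\sum_i\rho_iz_iU_i$. Therefore

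$$
\dot h^+=\langle\nabla\phi,\dot x^-\rangle-\sum_i\rho_i\beta_iz_i
\ \ge\ \langle\nabla\phi,\dot x^-\rangle-\alpha\|\nabla\phi\|^2=\eta .
$$

This adds to Lemma VI.1 only at the jump times, which contribute nothing to the integral in Appendix VI.
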